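# CMDP: An Optimal Detection Procedure for False Discovery Rate Control with Correlated Mediators and Factor-Confounded Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The AMDP procedure of Ding and Zhu controls the false discovery rate (FDR) asymptotically for independent mediators. Correlation raises a new difficulty: a pattern of true effects may be indistinguishable from a fluctuation of the factors that the mediators share. We determine how many discoveries survive this confounding. In the normal model for the test statistics, the answer is the value of a linear program with one constraint for each shift of the factors. A single procedure, the certified mediation detection procedure (CMDP), attains this value for every joint distribution of effects and loadings with finitely many factors, at all but at most one nominal level. It also does so for infinitely many factors when the effects are continuously distributed given the loadings, and we show that some such restriction is necessary. Under moment conditions, CMDP controls the FDR in finite samples for all effects and every dependence structure across mediators.

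## 1 Introduction

Mediation analysis asks which intermediate variables transmit the effect of an exposure to an outcome [1]. Genomic studies pose this question for very many candidates at once. For a selected set $\hat S$ and the set $S_0$ of null mediators, the error is measured by [2]

$$\mathrm{FDP}=\frac{|\hat S\cap S_0|}{|\hat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

Power is measured by $\mathrm{TDP}=|\hat S\setminus S_0|/(|S_0^c|\vee1)$.

A mediator is null as soon as one of its two effects vanishes. JS-mixture [8] and DACT [16] calibrate p-values for this composite null. Ding and Zhu [10] showed that the two-dimensional local FDR is the optimal ranking, and chose the cutoff by counting p-values in mirror regions. Their main result, Theorem 2, gives $\mathrm{FDP}\le\alpha+o_p(1)$ and $\limsup\mathrm{FDR}\le\alpha$. It requires a consistent local FDR estimator, asymptotically vanishing non-null densities on the mirror regions, and two regularity conditions. It treats independent p-values, and the dependent case is left open.

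The joint mirror procedure [9] has finite-sample control for independent mediators. Roy and Zhang [18] and Liu and Lin [15] give further asymptotic guarantees. Dependence can be harmful: Zhang [23] shows that the FDR of the one-dimensional mirror threshold tends to $1/2$ for equicorrelated Gaussian nulls. The Benjamini–Yekutieli correction [3] is always safe, but it divides the level by a logarithm of the number of tests.

The closest earlier work uses factor adjustment [12, 13, 22], which Shi, Chen and Wang [19] bring to mediation in a sparse joint outcome model. These methods separate signals from factors through assumptions such as sparsity or negative controls. To our knowledge, no earlier result determines what can be discovered when this separation fails. Our contributions are as follows.

- We derive an upper bound on the discoveries of any valid procedure, allowing the effects to depend on the factor loadings in any way (Theorem 1).
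- We construct a procedure with finite-sample FDR control under arbitrary dependence. Moment conditions replace the assumptions of Theorem 2 of [10] (Theorem 2).
- We prove that this procedure attains the upper bound. When no effect can be exactly imitated by the factors, its power is at least that of the AMDP oracle for independent mediators (Theorem 3).
- We show that no procedure attains the bound for all populations with infinitely many factors (Proposition 2).

Several ingredients are borrowed. Removing leading eigenvectors is the principal factor approximation of [12], and maximizing over a confidence set for a nuisance parameter follows [4]. Our estimator uses deconvolution kernels [21], in the spirit of Fourier estimators of the null proportion [14] and of one-sided inference [11]. The smooth-maximum argument in Lemma 2 comes from [6, 7].

Section 2 presents the bound, the procedure and its guarantees. Section 3 gives examples and Section 4 discusses limitations. Proofs are in the Appendix.

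## 2 CMDP: an optimal multiple testing procedure under dependence

We observe independent copies of an exposure $X$, mediators $M_1,\dots,M_J$ and outcomes $Y_1,\dots,Y_J$, which may all be the same variable. As in [10],

$$\mathbb E(M_j\mid X)=\alpha_{0j}+\alpha_jX,\qquad \mathbb E(Y_j\mid M_j,X)=\beta_{0j}+\beta_jM_j+\beta_{1j}X. \tag{1}$$

The hypothesis $H_{0j}$ states that $(\alpha_j,\beta_j)$ belongs to $\mathcal N=\{x\in\mathbb R^2:x_1x_2=0\}$.

A vector $v\in\mathbb R^{2J}$ consists of blocks $v_j\in\mathbb R^2$. We write $|\cdot|$ for the Euclidean norm of a block, $\|\cdot\|$ for other Euclidean norms and operator norms, and $\|\cdot\|_*$ for the nuclear norm. Throughout, $\zeta\sim N(0,I_2)$ is independent of everything else.

The procedure takes as input Wald statistics $Z\in\mathbb R^{2J}$ and a positive semidefinite matrix $\hat\Sigma$ with diagonal blocks $I_2$.

**Assumption 1.** There are known constants $n,\kappa,\varepsilon$ and a $\sigma$-field $\mathcal F$ such that $Z=h+\xi+r$ with $\xi=n^{-1/2}\sum_{i\le n}W_i$, and:

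(i) $h$ and $\hat\Sigma$ are $\mathcal F$-measurable, and $h_j\in\mathcal N$ exactly when $H_{0j}$ holds.

(ii) The $W_i$ are i.i.d., centered and independent of $\mathcal F$. Their covariance $\Sigma$ has diagonal blocks $I_2$, and $J^{-1}\sum_j\mathbb E|W_{ij}|^3\le\kappa$.

(iii) The following event has probability at least $1-\varepsilon$:
$$\mathcal G=\Big\{\|\hat\Sigma-\Sigma\|\le\varepsilon J,\ \ J^{-1}\textstyle\sum_j\mathbb E(1\wedge|r_j|\mid\mathcal F)\le\varepsilon\Big\}.$$

The *normal model* is $Z\sim N(h,\Sigma)$ with $\hat\Sigma=\Sigma$. It satisfies Assumption 1 with $n=J$, $\kappa=4$ and $\varepsilon=0$.

Least squares in (1) also satisfies it. Split the data into a main sample of size $n$ and a pilot sample of size $m=\lceil\sqrt n\rceil$. Let $e_{1j},e_{2j}$ be the errors in (1), and let $s_{1j},s_{2j}$ be the asymptotic standard deviations of $\sqrt n\hat\alpha_j,\sqrt n\hat\beta_j$. From the pilot, compute residuals $\hat e_{1ij},\hat e_{2ij}$ and sandwich estimates $\hat s_{1j},\hat s_{2j}$. For each $j$, orthonormalize the two pilot vectors $((X_i-\bar X)\hat e_{1ij})_i$ and $(\hat e_{1ij}\hat e_{2ij})_i$. Let $\hat\Sigma$ be the Gram matrix of all $2J$ resulting vectors. With the main-sample coefficient estimates, put
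$$Z_j=\sqrt n(\hat\alpha_j/\hat s_{1j},\ \hat\beta_j/\hat s_{2j}).$$
In degenerate samples use the coefficient estimate $0$, the scale $1$ and any orthonormal pair.

**Proposition 1.** *Let a tilde denote centering and scaling to unit variance. Suppose that, for all $j$, the eighth moments of $\tilde X,\tilde e_{1j},\tilde e_{2j}$ are at most $K$, and that $\mathbb E\tilde X^2\tilde e_{1j}^2$ and $\mathbb E\tilde e_{1j}^2\tilde e_{2j}^2$ are at least $1/K$. Then Assumption 1 holds with $\kappa=C_K$ and $\varepsilon=C_Kn^{-1/8}$, where $C_K$ depends only on $K$. The standardized effects $\theta_j=\sqrt n(\alpha_j/s_{1j},\beta_j/s_{2j})$ satisfy $\mathbb E(1\wedge|h_j-\theta_j|)\le C_K(1+|\theta_j|)n^{-1/4}$.*

Neither $J$ nor the dependence across mediators is restricted.

### 2.1 Optimal rejection rule under the four-group model with factors

To study power, we regard the mediators as a sample from a fixed population of pairs $(\theta,\Lambda)$. The effect $\theta\in\mathbb R^2$ falls into one of four groups according to its zero pattern, and $\pi_{11}=\mathbb P(\theta\notin\mathcal N)>0$. The loading $\Lambda$ is a $2\times\infty$ matrix with columns $\Lambda^{(l)}$, and $D=I_2-\Lambda\Lambda^\top\succeq0$. The joint law of $\theta$ and $\Lambda$ is arbitrary. Limits are taken as $N=\min(n,J)\to\infty$.

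**Assumption 2.** The mediators carry i.i.d. copies $(\theta_j,\Lambda_j)$ of $(\theta,\Lambda)$, and $H_{0j}$ holds exactly when $\theta_j\in\mathcal N$. Given the mediators, Assumption 1 holds with fixed $\kappa$ and $\varepsilon=O(n^{-1/8})$. With $\mathbf\Lambda$ the matrix stacking the $\Lambda_j$,
$$J^{-1}\textstyle\sum_j1\wedge|h_j-\theta_j|=o_p(1),\qquad\|\Sigma-\mathbf\Lambda\mathbf\Lambda^\top\|=O_p(JN^{-1/8}).$$

No linear factor model for the data is needed. Suppose, for instance, that mediators have i.i.d. types which determine their effects and error laws, and that their errors are independent given a latent state of the individual that includes $X$. Expand the conditional mean of $W_{ij}$ in an orthonormal basis of functions of that state. The coefficients form $\Lambda_j$, and $\Sigma-\mathbf\Lambda\mathbf\Lambda^\top$ is block diagonal.

An oracle that knows the loadings and the realized factors observes $T=(\theta+D^{1/2}\zeta,\Lambda)$. A *rule* is a measurable selection probability $\varphi(T)\in[0,1]$. For $w\in\ell^2$ put

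$$R(\varphi)=\mathbb E\varphi(T),\qquad V_w(\varphi)=\mathbb E\big[\varphi(T)\,1\{\theta-\Lambda w\in\mathcal N\}\big].$$

The quantity $V_0$ counts false discoveries. The quantity $V_w$ counts those that would be false if the part $\Lambda w$ of the effect were really factor noise. Define

$$R^\star=\max\{R(\varphi):V_w(\varphi)\le\alpha R(\varphi)\text{ for all }w\in\ell^2\}, \tag{2}$$

$$\Pi^\star=\pi_{11}^{-1}\max\{R(\varphi)-V_0(\varphi):V_0(\varphi)\le\alpha R(\varphi)\}. \tag{3}$$

Both maxima exist because the rules form a weak-$*$ compact set.

The oracle can add independent $N(0,I_2-D)$ noise to recover the law of $\theta+\zeta$, and then apply any p-value region. Hence $\Pi^\star$ is at least the optimal power in Theorem 1 of [10] for independent mediators with the same effects.

Call a possibly randomized procedure $\hat S(Z,\Sigma)$ *uniformly valid* if, in the normal model,
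$$\gamma_J=\sup_{h,\Sigma}\mathbb E(\mathrm{FDP}-\alpha)_+\to0.$$
This is the conclusion $\mathrm{FDP}\le\alpha+o_p(1)$ of [10], required along every sequence of parameters.

**Theorem 1.** *For any population, consider the normal model with $h_j=\theta_j$ and $\Sigma=\mathbf\Lambda\mathbf\Lambda^\top+\mathrm{diag}(D_1,\dots,D_J)$. Every uniformly valid procedure satisfies*
$$\limsup\mathbb E|\hat S|/J\le R^\star,\qquad\limsup\mathbb E[\mathrm{TDP}]\le\Pi^\star.$$

The bound applies even to procedures designed for that population.

**Remark 1.** Let $\mathrm{fdr}_w(T)=\mathbb P(\theta-\Lambda w\in\mathcal N\mid T)$. The Lagrangian of (2) is affine and continuous in each argument, and the set of rules is compact and convex. Sion's theorem [20] therefore allows the maximum and infimum to be exchanged:
$$R^\star=\inf_\mu\mathbb E\Big[1-\int\{\mathrm{fdr}_w(T)-\alpha\}\,\mu(dw)\Big]_+,$$
where $\mu$ ranges over finitely supported nonnegative measures. If a nonzero $\mu$ attains the infimum, optimal rules threshold the mixture $\int\mathrm{fdr}_w\,d\mu$. Ranking by the ordinary local FDR is the case where $\mu$ is concentrated at zero.

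### 2.2 The estimator of false discoveries

The mirror count of [10] is a sum over mediators whose null terms have the right expectation when the statistics are correctly centered. We need a sum that remains conservative under a specified centering error $v$.

Let $\varphi(z,c)\in[0,1]$ be smooth and compactly supported, with $z\in\mathbb R^2$ and $c=(c^1,\dots,c^d)\in(\mathbb R^2)^d$. The argument $c$ stands for $d$ columns of loadings. For $0\preceq D\preceq I_2$ and $\eta>0$, put

$$q(y,c,D)=\mathbb E\varphi(y+D^{1/2}\zeta,c),\qquad\chi_\eta(x)=\big(1-\min(|x_1|,|x_2|)/\eta\big)_+.$$

The function $\chi_\eta$ is $\eta^{-1}$-Lipschitz and equals one on $\mathcal N$.

**Lemma 1.** *One can construct a continuous function $\psi(z,v,c,D)$ such that, for all $y,v,c,D$,*
$$0\le\mathbb E\psi(y+D^{1/2}\zeta,v,c,D)-q(y,c,D)\,\chi_\eta(y-v)\le2\eta. \tag{4}$$
*A single constant $L\ge1$ bounds $\varphi$ and $\psi$, their first three derivatives in $z$ along unit vectors, and their Lipschitz constants in $v$ and in each $c^l$.*

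For each $d$, fix a countable family of such $\varphi$ that is uniformly dense among continuous, compactly supported, $[0,1]$-valued functions. Pair each with every $\eta\in\{1,1/2,1/3,\dots\}$. Enumerate the results as $(\varphi_\nu,\psi_\nu,d_\nu,L_\nu)$, $\nu\ge1$. This dictionary does not depend on the data.

### 2.3 Finite-sample FDR control and optimality

Assume $N\ge3$. Let $\lambda_1\ge\dots\ge\lambda_{2J}$ be the eigenvalues of $\hat\Sigma$, with $\lambda_0=\infty$ and $\lambda_{2J+1}=0$. Set

$$\delta=(\log N)^{-1/4},\qquad\gamma=\varepsilon+3\delta,\qquad k=\min\Big\{l\ge0:\lambda_{l+1}\le\frac{40J}{(l+1)\log N}\Big\}. \tag{5}$$

Let $P$ project onto the first $k$ eigenvectors, let $Q=I-P$, and let $\hat D_j$ be the $j$th diagonal block of $Q\hat\Sigma Q$. Since $Q\hat\Sigma Q\preceq\hat\Sigma$, we have $0\preceq\hat D_j\preceq I_2$. The plausible values of the factor noise form the ball
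$$\mathcal U=\{u\in\mathrm{range}(P):\|u\|\le\sqrt J/\delta\}.$$
With $\mathcal H=(k+1)\log(5/\delta^3)$, define

$$\Delta=2\delta^2+\sqrt{2\mathcal H\Big(\frac{\lambda_{k+1}}J+\varepsilon\Big)}+\frac{\mathcal H+(\kappa+4)(1+\sqrt{J/\lambda_k})^3}{n^{1/6}}+(k+2)\varepsilon. \tag{6}$$

**Algorithm 1 (CMDP at level $\alpha\in(0,1)$).**

1. For each candidate $(\nu,u,c)$ with $u,c^1,\dots,c^{d_\nu}\in\mathcal U$, compute
$$\hat R=\frac1J\sum_j\varphi_\nu(Z_j-u_j,c_j),\qquad\hat V=\sup_{v\in2\mathcal U}\frac1J\sum_j\psi_\nu(Z_j-u_j,v_j,c_j,\hat D_j).$$
2. Call the candidate *certified* if $\gamma<\alpha$ and
$$\hat V+\frac{3\cdot2^\nu(d_\nu+1)L_\nu\Delta}{\delta}+\frac1{\delta\sqrt J}\le(\alpha-\gamma)\hat R. \tag{7}$$
3. If no candidate is certified, select nothing. Otherwise take one that maximizes $\hat R$, and select each $j$ independently with probability $\varphi_\nu(Z_j-u_j,c_j)$.

Since $\hat V\ge-L_\nu$, only finitely many $\nu$ can satisfy (7). By continuity and compactness a maximizer exists, and we fix a measurable choice.

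**Theorem 2.** *Under Assumption 1, for all $n,J\ge3$, CMDP satisfies*
$$\mathbb P(\mathrm{FDP}>\alpha)\le\gamma\qquad\text{and}\qquad\mathrm{FDR}\le\alpha.$$

In particular, CMDP is uniformly valid. By Proposition 1, both conclusions of Theorem 2 of [10] hold uniformly over all coefficients and dependence structures with the stated moment bounds.

For the main result, let $\alpha_{\mathrm c}=\inf\{\sup_wV_w(\varphi)/R(\varphi):R(\varphi)>0\}$. Below this critical level, $R^\star=0$.

**Theorem 3.** *Suppose that Assumption 2 holds, that $\alpha\ne\alpha_{\mathrm c}$, and that one of the following is true:*

*(a) All but a fixed finite number of columns of $\Lambda$ vanish. This number need not be known.*

*(b) Given $\Lambda$ and $\theta\notin\mathcal N$, neither coordinate of $\theta$ has an atom.*

*Then CMDP satisfies*
$$|\hat S|/J\ge R^\star-o_p(1).$$
*If moreover*
$$\mathbb P(\theta\notin\mathcal N,\ \theta-\Lambda w\in\mathcal N)=0\quad\text{for all }w\in\ell^2, \tag{8}$$
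*which is automatic under (b), then $\mathrm{TDP}\ge\Pi^\star-o_p(1)$.*

Thus $R^\star$ is the exact optimal proportion of discoveries, and under (8) the exact optimal power is $\Pi^\star$. When (8) fails, CMDP's number of true discoveries is still asymptotically at least $1-\alpha$ times the upper bound.

Conditions (a) and (b) cannot both be dropped.

**Proposition 2.** *For every uniformly valid procedure there is a population with $R^\star=1$ and $\alpha_{\mathrm c}=0$ such that $\liminf\mathbb P(\hat S\neq\emptyset)=0$ in the model of Theorem 1.*

## 3 Examples

In the first two examples, all active mediators share one effect $(\mu_1,\mu_2)$, as in the simulations of [10]. One factor acts on the exposure–mediator path, with loading $(A,0)^\top$.

**Example 1 (no loss).** Let $A$ be continuously distributed and independent of $\theta$. Then $\mathbb P(Aw=\mu_1)=0$ for every $w$, so (8) holds. For $\alpha\neq\alpha_{\mathrm c}$, CMDP attains $\Pi^\star$, however dense the signals are.

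**Example 2 (total loss).** Let $A$ be a constant $a>0$. The shift $w=\mu_1/a$ makes every active mediator null, so $R\le V_0+V_w$. Hence $R^\star=0$ for $\alpha<1/2$. Under equicorrelation, no uniformly valid procedure selects a positive fraction of these mediators.

**Example 3 (partial loss).** Let $\Lambda=I_2$, so that $T$ reveals $\theta$. With probability $\pi\in(0,1-\alpha)$, let $\theta$ be drawn from a density. Otherwise let it equal $(0,0)$ or $(\mu_1,\mu_2)$. Because the null is composite, the single shift $w=(0,\mu_2)$ makes both atoms null. They must share one error budget, so $R^\star=\pi/(1-\alpha)$, and CMDP attains this value.

## 4 Discussion

With finitely many factors, the cost of correlation relative to the oracle comes entirely from effects that a shift of the factors can move exactly into the null. Program (2) measures this cost. One procedure pays no more than this while remaining valid under every dependence structure.

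**Limitation.** The results establish what is statistically possible. The penalty in (7) decays logarithmically, so CMDP will select nothing at realistic sample sizes, and we give no efficient algorithm for its optimization. It needs a known moment bound and an estimate of $\Sigma$, which AMDP does not. Theorem 1 concerns the normal model for the Wald statistics and the FDP guarantee of [10]. Procedures that control only the expectation of the FDP, or that use other features of the raw data, may make more discoveries. The power results assume fixed group proportions.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Constants $C$ depend only on $K$. Let $\mathcal F$ be generated by the pilot. Put $h_j=\sqrt n(\alpha_j/\hat s_{1j},\beta_j/\hat s_{2j})$, and let $W_{ij}$ be the $i$th main-sample copy of
$$\Big(\frac{\tilde X\tilde e_{1j}}{(\mathbb E\tilde X^2\tilde e_{1j}^2)^{1/2}},\ \frac{\tilde e_{1j}\tilde e_{2j}}{(\mathbb E\tilde e_{1j}^2\tilde e_{2j}^2)^{1/2}}\Big).$$
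By (1), the two coordinates are centered and uncorrelated. Their fourth moments are at most $K^3$. This gives (i) and (ii).

Residuals and the estimation errors of $\alpha_j,\beta_j$ do not depend on the true coefficients. Consider an entry of $\hat\Sigma$, a ratio $s_{aj}/\hat s_{aj}$, or a standardized error such as $(\hat\alpha_j-\alpha_j)/s_{1j}$. Each has the form $\Psi(\bar x)$. Here $\bar x$ lists boundedly many sample means of monomials of degree at most four in $\tilde X$ and the standardized errors of two mediators, and $\Psi$ is built from arithmetic operations and square roots.

At $\mathbb E\bar x$, all denominators and radicands are at least $1/C$. So $\Psi$ has first and second derivatives bounded by $C$ on a ball of radius $1/C$ around that point. Also, $\mathbb E\|\bar x-\mathbb E\bar x\|^2$ is at most $C$ divided by the sample size.

The three kinds of quantity have population values $\Sigma_{ab}$, $1$ and $0$. The linear term of the standardized errors is $\xi_j/\sqrt n$. Taylor's formula inside the ball and Chebyshev's inequality outside give
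$$\mathbb E(\hat\Sigma_{ab}-\Sigma_{ab})^2\le\frac Cm,\qquad\mathbb E(1\wedge\|B_j-I_2\|)\le\frac C{\sqrt m},\qquad\mathbb E(1\wedge|r'_j|)\le\frac C{\sqrt n},$$
where $B_j=\mathrm{diag}(s_{1j}/\hat s_{1j},s_{2j}/\hat s_{2j})$ and $Z_j-h_j=B_j(\xi_j+r_j')$.

Since $B_j$ is independent of $\xi_j$, the remainder $r_j=(B_j-I_2)\xi_j+B_jr'_j$ satisfies $\mathbb E(1\wedge|r_j|)\le Cn^{-1/4}$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|\hat\Sigma-\Sigma\|\le CJn^{-1/4}$. Markov's inequality now yields (iii). The last claim follows from $h_j=B_j\theta_j$. ∎

### A.2 Proof of Theorem 1

Write $Z_j=\theta_j+D_j^{1/2}\zeta_j+\Lambda_jF$, where $F$ is a standard Gaussian sequence. Put $T_j=(\theta_j+D_j^{1/2}\zeta_j,\Lambda_j)$ and
$$\varphi_J(t)=J^{-1}\textstyle\sum_j\mathbb P(j\in\hat S\mid T_j=t).$$
The set $\hat S$ is a function of $T_1,\dots,T_J$, of $F$ and of independent randomization. It is therefore independent of $\theta_j$ given $T_j$. With $S_w=\{j:\theta_j-\Lambda_jw\in\mathcal N\}$, it follows that
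$$\mathbb E|\hat S|/J=R(\varphi_J),\qquad\mathbb E|\hat S\cap S_w|/J=V_w(\varphi_J).$$

Let $\mathbb P_w$ be the law under which $F$ has mean $-w$. Under $\mathbb P_w$, and given the mediators, $Z$ follows the normal model with means $\theta_j-\Lambda_jw$. Its false discovery proportion is then $\mathrm{FDP}_w=|\hat S\cap S_w|/(|\hat S|\vee1)$, so $\mathbb E_w(\mathrm{FDP}_w-\alpha)_+^2\le\gamma_J$.

The density $d\mathbb P_0/d\mathbb P_w$ has second moment $e^{\|w\|^2}$ under $\mathbb P_w$. By the Cauchy–Schwarz inequality,
$$V_w(\varphi_J)-\alpha R(\varphi_J)\le\mathbb E_0(\mathrm{FDP}_w-\alpha)_+\le(e^{\|w\|^2}\gamma_J)^{1/2}\to0.$$

Every subsequence of $(\varphi_J)$ has a weak-$*$ convergent subsequence. By the last display, its limit is feasible in (2), and hence in (3). This proves the first bound. Since $|S_0^c|/J\to\pi_{11}$ in $L^1$,
$$\mathbb E[\mathrm{TDP}]=\{R(\varphi_J)-V_0(\varphi_J)\}/\pi_{11}+o(1),$$
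which proves the second. ∎

### A.3 Proof of Lemma 1

Fix a real, even Schwartz function $\omega$ on $\mathbb R^2$ with integral one and compactly supported Fourier transform $\hat\omega$. The function $G(y)=q(y,c,D)\chi_\eta(y-v)$ takes values in $[0,1]$. It is Lipschitz in each of $y,v,c$, with a constant $L_0$ that does not depend on $D$. Choose $b>0$ with $bL_0\int|x||\omega(x)|\,dx\le\eta$.

Let $\omega_D$ have Fourier transform $\hat\omega(bt)e^{t^\top Dt/2}$, and set
$$\psi(z,v,c,D)=(\omega_D*G)(z)+\eta.$$
Convolving $\omega_D$ with $N(0,D)$ gives $b^{-2}\omega(\cdot/b)$. Convolution with this last kernel changes $G$ by at most $\eta$, which proves (4).

The Fourier transforms of the $\omega_D$ have a common compact support, and each of their derivatives is bounded uniformly in $D$. So every derivative of $\omega_D$ has $L^1$ norm bounded uniformly in $D$. This gives the constant $L$. ∎

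### A.4 Proof of Theorem 2

#### A.4.1 A uniform deviation bound

**Lemma 2.** *Condition on $\mathcal F$ and suppose $\mathcal G$ holds. For $j\le J$, let $g_j(x,a)$ be defined for $x\in\mathbb R^2$ and $a\in(\mathbb R^2)^{d+1}$. Suppose that $g_j$ and its first three derivatives in $x$ along unit vectors are bounded by one, and that $g_j$ is 1-Lipschitz in each block of $a$. Then*
$$\mathbb E\sup_{a\in(2\mathcal U)^{d+1}}\Big|\frac1J\sum_j\big\{g_j((Q\xi)_j+r_j,a_j)-\mathbb Eg_j(\hat D_j^{1/2}\zeta,a_j)\big\}\Big|\le(d+1)\Delta.$$

*Proof.* **Step 1: remainder and covariance.** Deleting $r_j$ changes the $j$th term by at most $2(1\wedge|r_j|)$, at a total cost of $2\varepsilon$.

Let $E=\hat\Sigma-\Sigma$ and $D'_j=(Q\Sigma Q)_{jj}$. We have
$$QEQ=E-(PE+QEP),\qquad\|PE+QEP\|_*\le2k\|E\|. \tag{9}$$
The diagonal blocks of $E$ vanish, and $\sum_j\|A_{jj}\|_*\le\|A\|_*$ for every matrix $A$. Hence $\sum_j\|\hat D_j-D_j'\|_*\le2k\varepsilon J$.

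Differentiating a Gaussian expectation along a segment of covariance matrices gives
$$|\mathbb Eg(D^{1/2}\zeta)-\mathbb Eg(D'^{1/2}\zeta)|\le\tfrac12\sup\|\nabla^2g\|\,\|D-D'\|_*. \tag{10}$$
So replacing $\hat D_j$ by $D_j'$ costs at most $k\varepsilon$.

**Step 2: discretization.** The ball $2\mathcal U$ has a $\delta^2\sqrt J$-net with at most $(5/\delta^3)^k$ points. Restricting each of the $d+1$ components of $a$ to this net costs $2(d+1)\delta^2$.

It remains to bound $\mathbb E\max_ff(Q\xi)$ over at most $e^{(d+1)\mathcal H}$ functions of the form
$$f(x)=\pm J^{-1}\textstyle\sum_j\{g_j(x_j,a_j)-\mathbb Eg_j(D_j'^{1/2}\zeta,a_j)\}.$$

**Step 3: the Gaussian case.** Let $\xi^\circ\sim N(0,\Sigma)$. Each $f(Q\xi^\circ)$ is centered. As a function of a standard Gaussian vector it is $\sigma$-Lipschitz, with
$$\sigma^2=\|Q\Sigma Q\|/J\le\lambda_{k+1}/J+\varepsilon.$$
Such a variable has moment generating function at most $e^{t^2\sigma^2/2}$ [5, Theorem 5.5]. Therefore $\mathbb E\max_ff(Q\xi^\circ)\le\sigma\sqrt{2(d+1)\mathcal H}$.

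**Step 4: Gaussian replacement.** Put $\beta=n^{1/6}$ and $\Phi(x)=\beta^{-1}\log\sum_fe^{\beta f(x)}$. Then $0\le\Phi-\max_ff\le(d+1)\mathcal H/\beta$.

Let $\rho(y)=(J^{-1}\sum_j|y_j|^3)^{1/3}$. Derivatives along a vector $y$ satisfy $|f^{(i)}|\le\rho(y)^i$ for $i=1,2,3$. Taking averages $\langle\cdot\rangle$ and covariances with weights proportional to $e^{\beta f}$,
$$\Phi'''=\langle f'''\rangle+3\beta\,\mathrm{Cov}(f',f'')+\beta^2\langle(f'-\langle f'\rangle)^3\rangle.$$
Thus $|\Phi'''|\le6\beta^2\rho(y)^3$.

Replace the $W_i$ one at a time by independent $W_i^\circ\sim N(0,\Sigma)$. The first two Taylor terms agree in expectation, so
$$|\mathbb E\Phi(Q\xi)-\mathbb E\Phi(Q\xi^\circ)|\le\beta^2n^{-1/2}\{\mathbb E\rho(QW_1)^3+\mathbb E\rho(QW_1^\circ)^3\}.$$

For $k\ge1$, the inequality $\lambda_kP\preceq\hat\Sigma$ gives $P_{jj}\preceq I_2/\lambda_k$. Hence
$$|(Py)_j|\le\|y\|/\sqrt{\lambda_k}\le\sqrt{J/\lambda_k}\,\rho(y).$$
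So $\rho(Qy)\le(1+\sqrt{J/\lambda_k})\rho(y)$, which also holds for $k=0$. Finally, $\mathbb E\rho(W_1)^3\le\kappa$ and $\mathbb E\rho(W_1^\circ)^3\le4$. The costs in the four steps sum to at most $(d+1)\Delta$. ∎

#### A.4.2 Error control

If $\gamma\ge\alpha$, nothing is selected. Otherwise $\delta<1/3$. Condition on $\mathcal F$ and suppose $\mathcal G$ holds. For each $\nu$, Lemma 2 applies to
$$g_j(x,v,c)=\frac{1\{h_j\in\mathcal N\}\,\varphi_\nu(h_j+v+x,c)-\psi_\nu(h_j+v+x,v,c,\hat D_j)}{3L_\nu}.$$
By (4) with $y=h_j+v$, we have $\mathbb Eg_j(\hat D_j^{1/2}\zeta,v,c)\le0$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\sup_{v,c}\frac1J\sum_jg_j((Q\xi)_j+r_j,v_j,c_j)\le\frac{2^\nu(d_\nu+1)\Delta}\delta\quad\text{for all }\nu.$$
Since $\mathbb E\|\xi\|^2=2J$, we also have $P\xi\in\mathcal U$ with probability at least $1-2\delta^2$.

On these events, take any candidate and set $v=P\xi-u\in2\mathcal U$. Then $Z-u=h+v+Q\xi+r$, and therefore
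$$\frac1J\sum_{j\in S_0}\varphi_\nu(Z_j-u_j,c_j)\le\hat V+\frac{3\cdot2^\nu(d_\nu+1)L_\nu\Delta}\delta.$$

Now consider the selected candidate. By (7), given the data, $|\hat S\cap S_0|-(\alpha-\gamma)|\hat S|$ has mean at most $-\sqrt J/\delta$. Its variance is at most $J/4$, so it is positive with probability at most $\delta^2/4$. In total,
$$\mathbb P(\mathrm{FDP}>\alpha-\gamma)\le\varepsilon+\delta+2\delta^2+\delta^2/4\le\gamma.$$
Since $\mathrm{FDP}\le1$, both claims follow. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Approximate and exact confounding

**Lemma 3.** *Under (a) or (b), every rule $\varphi$ satisfies*
$$\lim_{\eta\downarrow0}\ \sup_w\mathbb E[\varphi(T)\chi_\eta(\theta-\Lambda w)]=\sup_wV_w(\varphi).$$

*Proof.* The left side is clearly at least the right side.

Assume (a), so that $w$ ranges over a finite-dimensional space. We claim that any sequence $(w_i)$ there has a subsequence and a vector $w$ with the following property: for every vector $a$, either $a^\top w_i\to a^\top w$ or $|a^\top w_i|\to\infty$.

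This is clear for bounded sequences. Otherwise, pass to a subsequence with $\|w_i\|\to\infty$ and $w_i/\|w_i\|\to e$. The second alternative holds whenever $a^\top e\ne0$. For $a\perp e$, apply induction on the dimension to the projections of $w_i$ onto $e^\perp$.

Apply the claim to near-maximizers $w_i$ for $\eta_i\downarrow0$. If $\theta-\Lambda w\notin\mathcal N$, both coordinates of $\theta-\Lambda w_i$ eventually stay away from zero. Thus
$$\limsup_i\chi_{\eta_i}(\theta-\Lambda w_i)\le1\{\theta-\Lambda w\in\mathcal N\}$$
pointwise, and the reverse Fatou lemma concludes.

Under (b), the supremum on the left is at most
$$V_0(\varphi)+\sum_{i=1}^2\mathbb E\sup_{t\in\mathbb R}\mathbb P\big(\theta\notin\mathcal N,\ |\theta^{(i)}-t|<\eta\ \big|\ \Lambda\big),$$
where $\theta^{(i)}$ is the $i$th coordinate. The conditional measures have no atoms, so the sum tends to zero by dominated convergence. ∎

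#### A.5.2 Attainment

**Step 1: the penalty vanishes.** By (5),
$$2J\ge\sum_{l\le k}\lambda_l\ge\frac{40J\log(k+1)}{\log N}.$$
So $k+1\le N^{1/20}$ and $\lambda_k\ge\tau J$, where $\tau^{-1}=N^{1/20}\log N$. Also $\mathcal H\lambda_{k+1}/J\le40\delta^4\log(5/\delta^3)$. Substituting in (6) gives the deterministic bound
$$\Delta/\delta=O\big(\delta\sqrt{\log(5/\delta^3)}\big)\to0.$$
Moreover $\gamma\to0$ and $\delta\sqrt J\to\infty$.

**Step 2: the estimated factor space.** Let $E=\hat\Sigma-\mathbf\Lambda\mathbf\Lambda^\top$. Then $\|E\|=O_p(JN^{-1/8})$ and $E_{jj}=D_j$. We have
$$\|Q\mathbf\Lambda\|^2\le\lambda_{k+1}+\|E\|=o_p(J).$$
So, for each fixed $l$, the vector $c^l=P\mathbf\Lambda^{(l)}$ lies in $\mathcal U$ and satisfies
$$\|c^l-\mathbf\Lambda^{(l)}\|=o_p(\sqrt J). \tag{11}$$

For every $l_0$,
$$\mathrm{tr}(Q\mathbf\Lambda\mathbf\Lambda^\top Q)\le l_0\|Q\mathbf\Lambda\|^2+\sum_{l>l_0}\|\mathbf\Lambda^{(l)}\|^2.$$
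The last sum has mean $J\sum_{l>l_0}\mathbb E|\Lambda^{(l)}|^2$. Letting $l_0$ grow shows that the trace is $o_p(J)$. Applying (9) to the present $E$ gives
$$\sum_j\|\hat D_j-D_j\|_*\le\mathrm{tr}(Q\mathbf\Lambda\mathbf\Lambda^\top Q)+2k\|E\|=o_p(J). \tag{12}$$

Every $v\in2\mathcal U$ equals $\hat\Sigma y$ for some $y$ with $\|y\|\le2/(\delta\tau\sqrt J)$. Put $w=\mathbf\Lambda^\top y$. Since $\|\mathbf\Lambda\|^2\le2J$, we have, uniformly in $v$,
$$\|w\|\le B:=3/(\delta\tau),\qquad\|v-\mathbf\Lambda w\|=\|Ey\|=o_p(\sqrt J). \tag{13}$$

**Step 3: a comparison rule.** If $\alpha<\alpha_{\mathrm c}$, then $R^\star=0$, and under (8) also $\Pi^\star=0$. So assume $\alpha>\alpha_{\mathrm c}$. Then some rule is strictly feasible, meaning $\sup_wV_w<\alpha R$. Mixing it with a maximizer of (2) gives strictly feasible rules with $R$ arbitrarily close to $R^\star$.

Evaluate dictionary functions at $c=(\Lambda^{(1)},\dots,\Lambda^{(d)})$. The resulting rules are $L^1$-dense among all rules, by martingale convergence in $d$ and the density of compactly supported continuous functions. The functionals $R$ and $V_w$ are all 1-Lipschitz in $L^1$.

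By Lemma 3, for each $t>0$ there is therefore a fixed dictionary entry $(\varphi,\psi)$, with parameter $\eta$, such that
$$R(\varphi)>R^\star-t,\qquad\sup_w\mathbb E[\varphi(T)\chi_\eta(\theta-\Lambda w)]+2\eta<\alpha R(\varphi). \tag{14}$$

**Step 4: the comparison rule is certified.** Consider this entry with $u=P\xi$ and with $c$ as in (11). It is a candidate with probability tending to one, and $Z-u=h+Q\xi+r$. Apply Lemma 2 to $\varphi(h_j+x,c)/L$ and to $\psi(h_j+x,v,c,\hat D_j)/L$. With (4), this gives
$$\hat R=\frac1J\sum_jq(h_j,c_j,\hat D_j)+o_p(1),$$
$$\hat V\le\sup_{v\in2\mathcal U}\frac1J\sum_jq(h_j,c_j,\hat D_j)\,\chi_\eta(h_j-v_j)+2\eta+o_p(1).$$

The summands are bounded and Lipschitz in all arguments, using (10) for $D$. Let $q_j=q(\theta_j,(\Lambda_j^{(l)})_{l\le d},D_j)$. Assumption 2, (11)–(13) and the law of large numbers yield $\hat R=R(\varphi)+o_p(1)$ and
$$\hat V\le\sup_{\|w\|\le B}\frac1J\sum_jq_j\,\chi_\eta(\theta_j-\Lambda_jw)+2\eta+o_p(1).$$

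Let $A(w)$ be the last average minus its mean, which is $\mathbb E[\varphi(T)\chi_\eta(\theta-\Lambda w)]$. Maurer's inequality [17] states that, for $L'$-Lipschitz functions $f_j$ on $\mathbb R^2$ and a bounded set $\mathcal V\subset\mathbb R^{2J}$,
$$\mathbb E\sup_{v\in\mathcal V}\sum_j\sigma_jf_j(v_j)\le\sqrt2L'\,\mathbb E\sup_{v\in\mathcal V}\langle\sigma',v\rangle,$$
where $\sigma$ and $\sigma'$ are vectors of independent random signs. Together with symmetrization, it gives
$$\mathbb E\sup_{\|w\|\le B}A(w)\le\frac{2\sqrt2B}{\eta J}\,\mathbb E\|\mathbf\Lambda^\top\sigma'\|\le\frac{4B}{\eta\sqrt J}\to0.$$
The supremum is at least $A(0)$, which tends to zero in $L^1$. So the supremum is $o_p(1)$.

By (14) and Step 1, this candidate satisfies (7) with probability tending to one. The selected candidate then has $\hat R\ge R^\star-t-o_p(1)$. The final randomization changes $|\hat S|/J$ by $O_p(J^{-1/2})$. Since $t$ was arbitrary, $|\hat S|/J\ge R^\star-o_p(1)$.

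**Step 5: power.** Under (8) we have $V_w\le V_0$ for all $w$, so (2) and (3) have the same feasible set. If $1-\pi_{11}<\alpha$, then $R^\star=1$ and $\mathrm{TDP}\to1$ in probability.

Otherwise let $\varphi$ attain (3). By continuity, some $\varphi'=(1-t)\varphi+t$ with $t\in[0,1]$ has $V_0(\varphi')=\alpha R(\varphi')$. Hence
$$\pi_{11}\Pi^\star\le R(\varphi')-V_0(\varphi')\le(1-\alpha)R^\star.$$
By Theorem 2, $|\hat S\setminus S_0|\ge(1-\alpha)|\hat S|$ with probability tending to one. Dividing by $|S_0^c|=J\{\pi_{11}+o_p(1)\}$ gives $\mathrm{TDP}\ge\Pi^\star-o_p(1)$. ∎

### A.6 Proof of Proposition 2

Fix signs $s=(s_l)_{l\ge1}$ and put $b_l=s_l/\sqrt l$. Define a population from independent random signs $t_l$. The first row of $\Lambda$ is $(2^{-l}t_l)_l$, the second row is zero, and
$$\theta=\Big(\sum_l2^{-l}t_lb_l,\ 1\Big).$$

For $w\in\ell^2$, the sequence $b-w$ has infinitely many nonzero entries. A random-sign series with infinitely many nonzero terms has no atoms. So $V_w=0$ for all $w$, which gives $R^\star=1$ and $\alpha_{\mathrm c}=0$.

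In the representation of A.2, the data depend on $b$ and $F$ only through $F+b$. Now draw the $s_l$ independently and uniformly. The law of $F+b$ has a density with respect to that of $F$, with second moment $\prod_l\cosh(1/l)<\infty$.

If $b$ is replaced by zero, every mediator is null, so $\mathbb P(\hat S\ne\emptyset)\le\gamma_J/(1-\alpha)\to0$. By the Cauchy–Schwarz inequality, the average over $s$ of $\mathbb P_s(\hat S\ne\emptyset)$ also tends to zero. Fatou's lemma gives $\liminf_J\mathbb P_s(\hat S\ne\emptyset)=0$ for almost every $s$. ∎
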